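# One Repair Makes Shortest Path Interdiction on Interval Graphs NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoang, Lendl and Wulf gave polynomial time algorithms for interdiction and assistance problems in which intervals are shrunk or expanded. We study how far their algorithms extend when the two moves are played one after the other: an interdictor modifies up to $k$ of $n$ intervals, and the network owner then undoes up to $\ell$ of these modifications. For shortest paths, the problem is NP-complete for every fixed $\ell\ge1$, even if all modifications are vertex deletions. For fixed $\ell$, we decide in time $n^{O(\sqrt d)}$ whether distance $d$ can be enforced. For the independence number, we give an algorithm with running time $2^{O(\ell)}n^{\ell+3}$. Under the Exponential Time Hypothesis, both exponents are optimal up to constant factors. For the scattering number and for toughness, one repair also makes the problem NP-complete if the threshold is part of the input.

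## 1 Introduction

In a network interdiction problem, an *interdictor* spends a limited budget to damage a graph, and the *network owner* solves an optimization problem on what remains. Such problems are usually NP-hard. Hoang, Lendl and Wulf [8] showed that interval graphs are an exception. They solved the interdiction problems for shortest paths, the independence number $\alpha$, Hamiltonicity and toughness in polynomial time. For shortest paths and $\alpha$, they also solved the *assistance problem*, in which the budget is spent in the owner's favour.

These interdiction algorithms assume that every part of the attack succeeds and that none of it is undone. In this paper we show that this assumption is essential. If the owner may restore a single deleted vertex, then shortest path interdiction on interval graphs becomes NP-complete, although attacking and repairing are each easy on their own.

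### 1.1 The Shrink-Expand Framework with Repairs

An instance of the *shrink-expand framework* of [8] consists of original intervals $I_1,\dots,I_n$ and replacement intervals $I'_1,\dots,I'_n$. For $Z\subseteq[n]$, let $G_Z$ be the interval graph obtained by substituting $I'_i$ for $I_i$ whenever $i\in Z$. Replacements harm the owner: we have $I'_i\supseteq I_i$ for the independence number, and $I'_i\subseteq I_i$ for the other parameters considered here.

We add a *repair budget* $\ell$. A set $X\subseteq[n]$ is *winning* if the interdictor's goal holds in $G_{X\setminus Y}$ for every $Y\subseteq X$ with $|Y|\le\ell$. Given a threshold $d$, the goal is one of the following:

- the distance between two given points is at least $d$;
- the independence number is less than $d$;
- the scattering number is at least $d$;
- the toughness is less than $d$.

The *interdiction problem with $\ell$ repairs* asks whether there is a winning set of size at most $k$. If every replacement amounts to deleting a vertex, we call it the *most vital nodes problem with $\ell$ repairs*.

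Both problem types of [8] are special cases. For $\ell=0$ we obtain interdiction. For $k=n$ the interdictor replaces everything, and the owner faces the assistance problem with originals and replacements exchanged.

### 1.2 Related Work

The closest work is [8], which answered questions of Diner et al. [7] on blockers in interval graphs. It also shows that interdiction of the clique number is NP-complete without repairs, so we do not consider that parameter. Allowing a bounded correction after an adversarial move is the idea behind recoverable robustness [11]. To our knowledge, it has not been studied in the shrink-expand framework.

For vertex deletions, a winning set must meet every sufficiently good solution at least $\ell+1$ times. This generalizes both *blockers*, which meet all good solutions once, and *transversals*, which meet all optimal solutions several times [5]. For $\alpha$, Lucke and Ries [13] solved both of these problems in polynomial time on co-comparability graphs, a superclass of interval graphs. Meeting *all* $s$–$t$ paths several times is the polynomially solvable hurdle problem, see [6]. Our results show that requiring both a quality threshold and a multiplicity leads to NP-hardness already on interval graphs.

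Our proofs use three known ideas: grid constraint problems as a source of lower bounds [14], the expansion of a matrix into corner indicators that is familiar from Monge matrices [3], and cutting a layered graph along light layers [1, 12].

### 1.3 Our Contribution

We write ETH for the Exponential Time Hypothesis [9], and $\varphi$ for an arbitrary computable function.

**Theorem 1.** *In the shrink-expand framework with $\ell$ repairs, the following hold.*

- *(a) For every fixed $\ell\ge1$, shortest path interdiction is NP-complete and W[1]-hard with respect to $d$. It can be solved in time $n^{O(\sqrt d)}$, but under ETH not in time $\varphi(d)\,n^{o(\sqrt d)}$.*
- *(b) If $\ell$ is part of the input, independence number interdiction is NP-complete and W[1]-hard with respect to $\ell$. It can be solved in time $2^{O(\ell)}n^{\ell+3}$, but under ETH not in time $\varphi(\ell)\,n^{o(\ell)}$.*
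- *(c) For every fixed $\ell\ge1$, the problems for the scattering number and for toughness are NP-complete if $d$ is part of the input.*

*The lower bounds in (a) and (b) hold already for the most vital nodes problem with $\ell$ repairs.*

| parameter | $\ell=0$ [8] | fixed $\ell\ge1$ | excluded by ETH |
|---|---|---|---|
| shortest path | $O(n^4)$ | NP-complete, $n^{O(\sqrt d)}$ | $\varphi(d)\,n^{o(\sqrt d)}$ for $\ell=1$ |
| independence number | $O(kn^2)$ | $O(n^{\ell+3})$ | $\varphi(\ell)\,n^{o(\ell)}$ |
| scattering number, toughness | $O(kn^3)$ | NP-complete | |

**Table 1.** The effect of repairs.

The proof of (b) also gives a limit that involves no repairs. The most vital nodes problem for weighted independent sets, studied by Bazgan, Toubaline and Tuza [2], is NP-complete on interval graphs with only two different weights (Corollary 1).

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$, and $\mathbf 1(P)$ is the indicator of a statement $P$. Intervals are closed, and original intervals are nonempty. Following [8], the distance between two points $s<t$ is the least number of intervals in a walk from $s$ to $t$. Equivalently, it is the least number of intervals that cover $[s,t]$.

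All problems in Theorem 1 belong to NP. In (a) and (b), the assistance algorithms of [8] find the best repair for a given $X$. In (c), we try all $Y$ and evaluate the goal by the algorithms of [8] with budget zero.

### 2.1 Ranges

A *range* is a set of consecutive elements of $[N]$, which we call *cells*. In Sections 3 and 4 we describe intervals by ranges, with $N=O(n)$.

For shortest paths, the cells are the segments into which the endpoints divide $[s,t]$. The distance is then the least number of ranges that cover $[N]$. Conversely, the range $\{a,\dots,b\}$ is represented by the interval $[a-1,b]$, with $s=0$ and $t=N$.

For the independence number, the cells are the endpoints themselves, and $\alpha$ is the largest number of disjoint ranges. Conversely, $\{a,\dots,b\}$ is represented by $[a-\frac14,b+\frac14]$.

An interval is *rigid* if it equals its replacement. It is *deletable* if its replacement is empty (for shortest paths) or contains all intervals (for $\alpha$ with $d\ge2$). Replacing a deletable interval has the same effect on the goal as deleting its vertex. Given $X$, we say that the intervals outside $X$ *survive*. We may always assume that all rigid intervals survive.

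**Lemma 1.** *For shortest paths and for $\alpha$, an instance in which every interval is rigid or deletable reduces in polynomial time to the most vital nodes problem with the same $k$, $\ell$ and $d$.*

*Proof.* We may assume $k\le n$. Substitute $k+1$ deletable copies for each rigid interval. At least one copy survives any attack, and the number of surviving copies affects neither the distance nor $\alpha$. ∎

### 2.2 Grid Constraints and Tokens

An instance $\Gamma$ of **Grid CSP** has a variable with domain $[g]$ for every $v\in[h]^2$, where $g,h\ge2$. An *arc* is a pair $(v,w)$ with $w-v\in\{(1,0),(0,1)\}$. Each arc has a set of forbidden pairs of values, and we ask for an assignment that avoids all of them. The next lemma is standard, see [14].

**Lemma 2.** *Grid CSP is NP-hard and W[1]-hard with respect to $h$. Under ETH, it cannot be solved in time $\varphi(h)\,g^{o(h)}$, and for $g=9$ it cannot be solved in time $2^{o(h)}$.*

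*Proof.* Let the variable $(p,q)$ hold a pair in $\Sigma^2$. The constraints can force that the first entry depends only on $p$, that the second depends only on $q$, and that the two agree if $p=q$. The variable $(p,q)$ then holds $(y_p,y_q)$ for some $y\in\Sigma^h$, and we can impose any condition on this pair. This expresses $h$-Clique with $\Sigma$ the vertex set. It also expresses 3-Colouring of an $h$-vertex graph with $|\Sigma|=3$. Both problems are NP-hard, and $h$-Clique is W[1]-hard. Under ETH, the first has no $\varphi(h)|\Sigma|^{o(h)}$ algorithm [4] and the second has no $2^{o(h)}$ algorithm [9]. ∎

Our two main reductions use $m$ consecutive *blocks* of $g$ cells each. A *placement* $x\in[g]^m$ puts a *token* on cell $x_i$ of block $i$. For $i<j$, let $J(i,a,j,b)$ be the range from cell $a$ of block $i$ to cell $b$ of block $j$. The number of tokens in this range is

$$j-i-1+\mathbf 1(x_i\ge a)+\mathbf 1(x_j\le b).\tag{1}$$

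We call $\mathbf 1(x_i\ge a)$ and $\mathbf 1(x_i\le b)$ *step functions*, and we define

$$T_{i,a,j,b}(x)=\mathbf 1(x_i\ge a)\,\mathbf 1(x_j\le b).$$

Up to an additive constant, every function $u\colon[g]\to\mathbb Z$ of one coordinate is a sum of $\sum_{a=2}^g|u(a)-u(a-1)|$ nonconstant step functions. This follows by telescoping and from $-\mathbf 1(x_i\ge a)=\mathbf 1(x_i\le a-1)-1$.

A *layout* of $\Gamma$ consists of

- pairwise disjoint sets $B_v\subseteq[m]$, one for each variable $v$, called *bricks*;
- a spanning tree on each brick, whose edges $(i,j)$, $i<j$, are called *links*;
- for each arc $(v,w)$, a *positive pair* $(i,j)$ and a *negative pair* $(i',j')$ in $B_v\times B_w$, with $i<j$ and $i'<j'$.

For an arc $e$, let $F_e(a,b)=1$ if $(a,b)\in[g]^2$ is forbidden, and let $F_e(a,b)=0$ for all other integers $a,b$. For $a,b\in[g]$, put

$$\nu_e(a,b)=F_e(a,b)-F_e(a-1,b)-F_e(a,b+1)+F_e(a-1,b+1).$$

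Using the positive and the negative pair of $e$, define

$$\Phi_e(x)=\sum_{a,b}\nu_e(a,b)_+\,T_{i,a,j,b}(x)-\sum_{a,b}(-\nu_e(a,b))_+\,T_{i',a,j',b}(x).$$

With $K=8g^2+1$, the *energy* of a placement is

$$E(x)=\sum_e\Phi_e(x)+K\sum_{(i,j)\text{ link}}|x_i-x_j|.$$

**Lemma 3.** *If $\Gamma$ is satisfiable, then $E(x)=0$ for some placement $x$ that is constant on every brick. If $E(x)\le0$ for some placement $x$, then $\Gamma$ is satisfiable.*

*Proof.* Let $e=(v,w)$. If $x$ has the constant value $u$ on $B_v$ and the constant value $u'$ on $B_w$, then

$$\Phi_e(x)=\sum_{a\le u,\ b\ge u'}\nu_e(a,b)=F_e(u,u').$$

This proves the first statement.

For the second, let $x$ be nonconstant on exactly $\beta$ bricks. The links contribute at least $K\beta$. At most $4\beta$ arcs involve these bricks, and each contributes at least $-2g^2$ because $|\nu_e|\le2$. Hence $E(x)$ is at least $\beta$ plus the number of violated constraints among the other arcs. If $E(x)\le0$, both numbers are zero. ∎

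## 3 Shortest Path

### 3.1 Hardness

**Theorem 2.** *For every fixed $\ell\ge1$, the most vital nodes problem for shortest paths with $\ell$ repairs is NP-hard and W[1]-hard with respect to $d$. Under ETH, it cannot be solved in time $\varphi(d)\,n^{o(\sqrt d)}$. If rigid intervals are allowed, ETH also excludes time $2^{o(\sqrt n)}$.*

**The idea.** The tokens mark the points at which the distance from $s$ increases. Without repairs, a token interacts only with the next two tokens, which is why the dynamic program of [8] works. A long interval has to be deleted in any case. If it can be repaired, however, it must not skip more than some number $\Delta$ of tokens. This relates token $i$ to token $i+\Delta$ and winds the line into a grid with $\Delta$ rows.

**The layout.** Let $\Gamma$ be an instance of Grid CSP. Put $\Delta=4h+2$ and $m=(2h+1)\Delta$. Block $c\Delta+r$ lies in *column* $c\in\{0,\dots,2h\}$ and *row* $r\in[\Delta]$.

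The brick of $(p,q)$ consists of the four blocks in columns $p-q+h$ and $p-q+h+1$ and rows $2(p+q)$ and $2(p+q)+1$. The bricks are disjoint and avoid the blocks $1$ and $m$. Each has the form $\{i,i+1,i+\Delta,i+\Delta+1\}$. It receives the *short links* $(i,i+1)$ and $(i+\Delta,i+\Delta+1)$ and the *long link* $(i,i+\Delta)$.

For an arc $(v,w)$, the two bricks share a column. In this column, $B_v$ contains two blocks $j,j+1$ and $B_w$ contains the block $j+2$. We choose $(j+1,j+2)$ as the positive pair and $(j,j+2)$ as the negative pair.

**The intervals.** A range is *charged* by $x$ if it contains at least two tokens. By (1), the indicator of being charged is

- $T_{i,a,i+1,b}(x)$ for the range $J(i,a,i+1,b)$;
- $\mathbf 1(x_i\ge a)+\mathbf 1(x_{i+2}\le b)-T_{i,a,i+2,b}(x)$ for the range $J(i,a,i+2,b)$.

In particular, $J(i,a,i+1,g)$ and $J(i-1,1,i,b)$ realize all step functions of $x_i$ for $1<i<m$. We can therefore add or cancel any integer function of a single coordinate in a brick. For the short links, we use

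$$|x_i-x_{i+1}|=x_{i+1}-x_i+2\sum_{a=2}^gT_{i,a,i+1,a-1}(x).$$

For a long link $(i,j)$, we realize $x_j-x_i=|x_i-x_j|-2(x_i-x_j)_+$ in place of $|x_i-x_j|$.

In this way we compute an integer $\kappa$ and a multiset $\mathcal A$ of $h^2g^{O(1)}$ ranges, each meeting at most three blocks, such that every placement $x$ charges exactly

$$\kappa+E(x)-2K\sum_{(i,j)\text{ long}}(x_i-x_j)_+\tag{2}$$

members of $\mathcal A$.

We call the $m$ blocks the *main part*, and we put $\ell\Delta$ extra cells to its left. Every block and every extra cell is a rigid range. The following ranges are deletable:

- the members of $\mathcal A$;
- $\ell$ *decoys*, which partition the extra cells into ranges of size $\Delta$;
- for each long link $(i,j)$, the *shortcuts* $J(i,a,j,a-1)$ with $2\le a\le g$;
- for each long link $(i,j)$ and each $a\in[g]$, $2K$ copies of each of $J(j,a,j+1,g)$ and $J(j-1,1,j,a)$, called *anchors*.

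Let $x$ and $y$ be placements. The number of anchors of $(i,j)$ charged by at least one of them is

$$2K\bigl(\max\{x_j,y_j\}+g+1-\min\{x_j,y_j\}\bigr)=2K\bigl(g+1+|x_j-y_j|\bigr).\tag{3}$$

There are $h^2$ long links. We set

$$d=m+\ell,\qquad k=\kappa+\ell+h^2(g-1)+2Kh^2(g+1).$$

**Lemma 4.** *If $\Gamma$ is satisfiable, then there is a winning set of size $k$.*

*Proof.* Take $x$ from the first part of Lemma 3. Let $X$ consist of all decoys, all shortcuts, the charged anchors and the charged members of $\mathcal A$. By (2) and (3), we have $|X|=k$.

Put a further token on each extra cell. Every surviving range contains at most one token. Every range in $X$ contains at most $\Delta$ tokens; for the shortcuts this follows from (1) and $x_i=x_j$. A cover of all cells must cover $m+\ell\Delta$ tokens. If it uses at most $\ell$ members of $X$, its size is therefore at least $m+\ell\Delta-\ell(\Delta-1)=d$. ∎

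**Lemma 5.** *If there is a winning set $X$ with $|X|\le k$, then $\Gamma$ is satisfiable.*

*Proof.* Consider the cover formed by all decoys, one shortcut, and the blocks not contained in this shortcut. A shortcut contains $\Delta-1\ge2$ blocks, so this cover has fewer than $d$ ranges. It must therefore contain $\ell+1$ members of $X$. Hence $X$ contains all decoys and all shortcuts.

The extra cells can be covered by $\ell$ decoys, or by $\ell-1$ decoys and $\Delta$ rigid ranges. Since $X$ is winning, we obtain two facts.

- (i) A cover of the main part by surviving ranges has size at least $m$.
- (ii) A cover of the main part with at most one member of $X$ has size at least $m-\Delta+1$.

For $i\in[m]$, let $z_i$ be the first cell such that the main part up to and including $z_i$ cannot be covered by at most $i-1$ surviving ranges. The rigid blocks show that $z_i$ does not lie before block $i$. By (i), the first $i$ blocks cannot be covered by $i-1$ surviving ranges. So $z_i$ lies in block $i$, and these cells form a placement $x$.

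The cells of the main part before $z_i$ can be covered by $i-1$ surviving ranges. Consequently, no surviving range contains both $z_i$ and $z_{i+1}$. Thus $X$ contains every range charged by $x$.

The same construction from the right gives a placement $y$. Again $X$ contains every range charged by $y$, and the cells after token $j$ of $y$ can be covered by $m-j$ surviving ranges.

Let $(i,j)$ be a long link and suppose that $x_i>y_j$. Then the shortcut $J(i,x_i,j,x_i-1)$ contains token $i$ of $x$ and token $j$ of $y$. Adding $i-1$ surviving ranges on its left and $m-j$ on its right gives a cover of the main part of size at most $m-\Delta$. This contradicts (ii). Hence $x_i\le y_j$, which implies $(x_i-x_j)_+\le|x_j-y_j|$.

We now count the decoys, the shortcuts, the members of $\mathcal A$ charged by $x$, and the anchors charged by $x$ or $y$. By (2) and (3),

$$k\ \ge\ |X|\ \ge\ k+E(x)+2K\sum_{(i,j)\text{ long}}\bigl(|x_j-y_j|-(x_i-x_j)_+\bigr)\ \ge\ k+E(x).$$

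So $E(x)\le0$, and $\Gamma$ is satisfiable by Lemma 3. ∎

*Proof of Theorem 2.* For fixed $\ell$, the construction takes polynomial time and has $d=O(h^2)$ and $n\le h^2g^{O(1)}$. In particular, $n=O(h^2)$ if $g=9$. All statements follow from Lemmas 1, 2, 4 and 5. ∎

### 3.2 A Matching Algorithm

**Theorem 3.** *For every fixed $\ell$, shortest path interdiction with $\ell$ repairs can be solved in time $n^{O(\sqrt d)}$, and in time $2^{O(\sqrt n\log n)}$.*

Write $I_i=\{a_i,\dots,b_i\}$ and, if it is nonempty, $I'_i=\{a'_i,\dots,b'_i\}$. We discard original intervals that contain no cell. We may assume that the original ranges cover $[N]$, since otherwise $X=\emptyset$ is winning. Every finite distance is at most $n$, so we may also assume $1\le d\le n+1$. The second time bound then follows from the first.

For $0\le p<N$, define

$$R(p)=\max\{b_i: a_i\le p+1\}.$$

This function is nondecreasing and satisfies $R(p)>p$.

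**Lemma 6.** *A set $X$ is winning if and only if there are nondecreasing functions $f_0,\dots,f_\ell\colon\{0,\dots,N\}\to\{0,\dots,d\}$ with $f_j(0)=0$ and $f_j(N)=d$ such that*

- *(P1) $f_j(b'_i)\le f_j(a'_i-1)+1$ for all $j$ and all $i$ with $I'_i\neq\emptyset$;*
- *(P2) $f_j(b_i)\le f_j(a_i-1)+1$ for all $j$ and all $i\notin X$;*
- *(P3) $f_{j+1}(R(p))\le f_j(p)+1$ for all $j<\ell$ and $p<N$.*

*Proof.* Call the ranges $I_i$ with $i\in X$ *costly*, and call all other original and replacement ranges *free*. Since $I'_i\subseteq I_i$, the set $X$ is winning exactly if every cover of $[N]$ with at most $\ell$ costly ranges has size at least $d$.

If $X$ is winning, let $f_j(p)$ be the least size of a cover of $[p]$ with at most $j$ costly ranges, capped at $d$. Each of (P1)–(P3) follows by adding one range to a cover.

Conversely, suppose that such functions exist. Take an inclusion-minimal cover with at most $\ell$ costly ranges. Let its ranges end at $p_1<\dots<p_r=N$, put $p_0=0$, and let $j_q$ count the costly ranges among the first $q$. Range $q$ starts no later than $p_{q-1}+1$. Monotonicity and (P1)–(P3) therefore give $f_{j_q}(p_q)\le f_{j_{q-1}}(p_{q-1})+1$. Hence $d\le r$. ∎

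*Proof of Theorem 3.* We turn Lemma 6 into a labelling problem and solve it along a path decomposition.

**Labels.** Let $e_j(p)$ be the last position at which $f_j$ is at most $f_j(p)$, and let $e'_j(p)$ be the last position at which it is at most $f_j(p)+1$. The *label* of $p\in\{0,\dots,N\}$ lists the triples $(f_j(p),e_j(p),e'_j(p))$ for all $j$. There are $n^{O(1)}$ possible labels.

We have $e_j(N)=e'_j(N)=N$. For $p<N$,

$$(e_j(p),e'_j(p))=\begin{cases}(e_j(p+1),e'_j(p+1))&\text{if }f_j(p+1)=f_j(p),\\ (p,e_j(p+1))&\text{if }f_j(p+1)=f_j(p)+1,\\ (p,p)&\text{if }f_j(p+1)\ge f_j(p)+2.\end{cases}$$

So the consistency of a labelling can be checked on consecutive positions.

Condition (P1) reads $e'_j(a'_i-1)\ge b'_i$ and concerns a single label. The smallest set $X$ that satisfies (P2) consists of all $i$ with $e'_j(a_i-1)<b_i$ for some $j$. Its size is a sum of costs of single labels. We therefore seek a labelling of minimum cost, subject to constraints on single positions and on the edges $\{p,p+1\}$ and $\{p,R(p)\}$. In every feasible labelling, the label changes at most $(\ell+1)d$ times along the line.

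**Levels.** The edges $\{p,R(p)\}$ form a tree with root $N$. As $R$ is nondecreasing, the depth of $p$ is nonincreasing in $p$. Hence each *level* of the tree consists of consecutive positions, and every edge of either kind joins equal or neighbouring levels.

In a feasible labelling, at most $(\ell+1)\sqrt d$ levels contain more than $\sqrt d$ label changes. We try all $n^{O(\sqrt d)}$ sets $\mathcal H$ of at most $(\ell+1)\sqrt d$ levels. We call the levels in $\mathcal H$ *heavy* and the others *light*, and we allow at most $\sqrt d$ changes within each light level. A light level then has $n^{O(\sqrt d)}$ labellings, and we treat it as a single variable.

**Bags.** Two neighbouring light levels form one bag. Now consider a maximal run of heavy levels. It induces a forest, which we traverse in preorder, taking roots and children in increasing order. Since $R$ is nondecreasing, each level is visited in increasing order. When we visit $p$, we create a bag that contains

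- the position $p$;
- the first position of each level of the run;
- for each level of the run, its last position visited before $p$, if there is one;
- the at most two light levels next to the run.

When $p$ is visited, $R(p)$ is either in a neighbouring light level or is the most recently visited position of its level. If $p-1$ lies in the level of $p$, it is the last position of that level visited before $p$. An edge $\{p,p+1\}$ between two levels of the run is covered because $p+1$ is the first position of its level. All edges to the neighbouring light levels are covered as well.

We concatenate these bags in the order of the levels. Every variable occurs in consecutive bags, so this is a path decomposition. A bag contains at most two light levels and $2|\mathcal H|+1$ single positions, and thus has $n^{O(\sqrt d)}$ labellings. Dynamic programming along the decomposition finds the optimum for $\mathcal H$ in time $n^{O(\sqrt d)}$. The minimum over all $\mathcal H$ is the least size of a winning set. ∎

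## 4 Independence Number

A repair increases $\alpha$ by at most one, whereas it can decrease a distance arbitrarily. For this reason the problem for $\alpha$ stays polynomial for fixed $\ell$. We show that the degree of the polynomial has to grow linearly with $\ell$ under ETH.

### 4.1 Hardness

**Theorem 4.** *If $\ell$ is part of the input, the most vital nodes problem for $\alpha$ with $\ell$ repairs is NP-hard and W[1]-hard with respect to $\ell$. Under ETH, it cannot be solved in time $\varphi(\ell)\,n^{o(\ell)}$. This holds even if $d=O(\ell)$.*

**The layout.** Given $\Gamma$, put

$$\ell=4h+2,\quad W=\ell+1,\quad C=2h+2,\quad m=CW+\ell-1,\quad d=C+\ell.$$

The index $cW+r$ now lies in column $c$ and row $r\in\{0,\dots,\ell\}$. The brick of $(p,q)$ consists of the four blocks in column $p+q$ and rows $2(p-q+h),\dots,2(p-q+h)+3$. The bricks are disjoint and avoid row $\ell$. The links are the pairs $(i,i+1)$ inside a brick.

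For an arc $(v,w)$, the brick $B_w$ lies in the column after $B_v$, and the two bricks share two consecutive rows. Let $j$ and $j+1$ be the blocks of $B_v$ in these rows. We choose $(j,j+W)$ as the positive pair and $(j+1,j+W)$ as the negative pair.

**The intervals.** In this section, a range is *charged* by $x$ if it contains fewer than $W$ tokens. By (1), the indicator of being charged is

- $1-\mathbf 1(x_i\ge a)-\mathbf 1(x_{i+W}\le b)+T_{i,a,i+W,b}(x)$ for the range $J(i,a,i+W,b)$;
- $1-T_{i,a,i+W-1,b}(x)$ for the range $J(i,a,i+W-1,b)$.

Ranges of the second kind with $a=1$ or $b=g$ realize all nonconstant step functions of the coordinates in bricks. For each link we realize $x_i-x_{i+1}$ in place of $|x_i-x_{i+1}|$. As before, we obtain an integer $\kappa$ and a multiset $\mathcal A$ of $h^2g^{O(1)}$ ranges of these two kinds, such that every placement $x$ charges exactly

$$\kappa+E(x)-2K\sum_{(i,i+1)\text{ link}}(x_{i+1}-x_i)_+\tag{4}$$

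members of $\mathcal A$. The instance consists of

- the members of $\mathcal A$, which are deletable;
- a rigid *bar* for every union of $W$ consecutive blocks;
- deletable *small ranges*, namely every block, and $J(i,a,i+1,a-1)$ for every link $(i,i+1)$ and $2\le a\le g$.

Let $\sigma$ be the number of small ranges, and put $k=\kappa+\sigma$.

**Lemma 7.** *There is a winning set of size at most $k$ if and only if $\Gamma$ is satisfiable.*

*Proof.* Let $\Gamma$ be satisfiable, and take $x$ from the first part of Lemma 3. Let $X$ consist of the small ranges and the charged members of $\mathcal A$. By (4), we have $|X|=k$. Every surviving range contains at least $W$ tokens. By (1), and since $x_i=x_{i+1}$ on links, every range contains at least one token. So $d$ disjoint ranges with at most $\ell$ members of $X$ would contain at least $CW+\ell=m+1$ tokens. As there are only $m$ tokens, $X$ is winning.

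Conversely, let $X$ be winning with $|X|\le k$. For $i=cW+r$ with $0\le r\le\ell$, an *$i$-packing* is a family of $c+r$ disjoint ranges of which at most $r$ belong to $X$. There is no $(m+1)$-packing, because $X$ is winning. We use two rules.

- (i) Adding a disjoint surviving range to an $i$-packing gives an $(i+W)$-packing.
- (ii) If $i$ is not in row $\ell$, adding any disjoint range to an $i$-packing gives an $(i+1)$-packing.

Put $z_0=0$. For $i=cW+r\in[m]$, let $z_i$ be the first cell such that the cells $1,\dots,z_i$ contain an $i$-packing. The first $i$ blocks can be partitioned into $c$ bars and $r$ single blocks, so $z_i$ does not lie after block $i$. The blocks $i,\dots,m$ can be partitioned into $C-c$ bars and $\ell-r$ single blocks. If $z_i$ lay before block $i$, these ranges would complete an $(m+1)$-packing. Hence $z_i$ lies in block $i$, and these cells form a placement $x$.

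Let $J$ be a surviving range, and let $i\ge0$ be the largest index such that $z_i$ lies before $J$. If $i+W>m$, then $z_{m+1-W}$ also lies before $J$, and (i) gives an $(m+1)$-packing. So $i+W\le m$. By (i), the cell $z_{i+W}$ does not lie after $J$, and therefore $J$ contains $z_{i+1},\dots,z_{i+W}$. It follows that $X$ contains all small ranges and all charged members of $\mathcal A$. Hence (4) is at most $\kappa$.

Finally, suppose that a link satisfies $x_i<x_{i+1}$, and put $a=x_{i+1}$. The small range $J(i,a,i+1,a-1)$ lies strictly between $z_i$ and $z_{i+1}$. By (ii), this contradicts the minimality of $z_{i+1}$. So the sum in (4) vanishes and $E(x)\le0$. By Lemma 3, $\Gamma$ is satisfiable. ∎

*Proof of Theorem 4.* The construction takes polynomial time, and both $\ell$ and $d$ are $\Theta(h)$. Apply Lemmas 1, 2 and 7. ∎

**Corollary 1.** *Given an interval graph with vertex weights in $\{1,W\}$, where $W\le n$ is part of the input, it is NP-complete to decide whether deleting at most $k$ vertices can reduce the maximum weight of an independent set to a given value or less. Under ETH, this cannot be decided in time $\varphi(W)\,n^{o(W)}$.*

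*Proof.* Membership in NP is clear. Use the ranges above. Make the small ranges rigid and give them weight $1$, and give all other ranges weight $W$. The target value is $m$ and the budget is $\kappa$. (If $\kappa<0$, then $\Gamma$ is unsatisfiable by (4) and Lemma 3.)

If $\Gamma$ is satisfiable, take $x$ as before and delete the charged members of $\mathcal A$. The weight of each remaining range is at most its number of tokens, so every independent set has weight at most $m$.

For the converse, define an $i$-packing as a family of disjoint surviving ranges of total weight at least $i$. There is no $(m+1)$-packing, rule (i) holds for members of $\mathcal A$, and rule (ii) holds for small ranges. The argument of Lemma 7 gives a placement $x$ such that all charged members of $\mathcal A$ are deleted and $x_i\ge x_{i+1}$ on all links. Hence $E(x)\le0$. Rigid ranges are removed as in Lemma 1. ∎

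### 4.2 A Matching Algorithm

**Theorem 5.** *Independence number interdiction with $\ell$ repairs can be solved in time $2^{O(\ell)}n^{\ell+3}$.*

*Proof.* We may assume $1\le d\le n$. We use the notation and the costly and free ranges of Section 3.2. Since $\emptyset\ne I_i\subseteq I'_i$, a set $X$ is winning exactly if there are no $d$ disjoint ranges of which at most $\ell$ are costly.

We claim that this holds if and only if there are nondecreasing functions $f_0,\dots,f_\ell\colon\{0,\dots,N\}\to\{0,\dots,d-1\}$ with $f_j(0)=0$ and $f_j\le f_{j+1}\le f_j+1$ such that

- (Q1) $f_j(b'_i)>f_j(a'_i-1)$ for all $j$ and $i$;
- (Q2) $f_j(b_i)>f_j(a_i-1)$ for all $j$ and all $i\notin X$;
- (Q3) $f_{j+1}(b_i)>f_j(a_i-1)$ for all $j<\ell$ and all $i$.

If $X$ is winning, let $f_j(p)$ be the largest number of disjoint ranges in $[p]$ of which at most $j$ are costly. Dropping one costly range shows $f_{j+1}\le f_j+1$, and adding one range shows (Q1)–(Q3). Conversely, take disjoint ranges ending at $p_1<\dots<p_r$, with $j_q\le\ell$ costly ones among the first $q$. Induction gives $f_{j_q}(p_q)\ge q$, so $r<d$. This proves the claim.

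We construct the functions from left to right. The state at position $p$ stores, for each $j$, the value $f_j(p)$ and the last position $u_j\le p$ at which $f_j$ increased. We put $u_j=0$ if there is none. For $1\le a\le p$, we then have $f_j(p)>f_j(a-1)$ exactly if $u_j\ge a$. Moreover, $f_{j+1}(p)>f_j(a-1)$ holds exactly if $f_{j+1}(p)>f_j(p)$ or $u_j\ge a$.

The state thus decides (Q1)–(Q3) for all ranges that end at $p$. We discard states that violate (Q1) or (Q3), and we pay one unit for each $i$ that violates the inequality in (Q2) for some $j$. The minimum total payment is the least size of a winning set. Each of the $O(n)$ positions has at most $d\,2^\ell(N+1)^{\ell+1}$ states. The functions defined in the proof of the claim increase by at most one per cell, so $2^{\ell+1}$ transitions per state suffice. This gives the stated time. ∎

## 5 Scattering Number and Graph Toughness

Let $c(G)$ denote the number of components of $G$. Over all vertex sets $S$ with $c(G-S)\ge2$, the *scattering number* is the maximum of $c(G-S)-|S|$, and the *toughness* is the minimum of $|S|/c(G-S)$. In [8], raising the scattering number by shrinking intervals is called the assistance problem for this parameter. It is the basis of the interdiction algorithms for Hamiltonicity and toughness given there.

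**Theorem 6.** *For every fixed $\ell\ge1$, the problems for the scattering number and for toughness with $\ell$ repairs are NP-hard if $d$ is part of the input.*

We reduce from **Min 2-SAT**. Given clauses with at most two literals and an integer $\kappa$, it asks for an assignment that satisfies at most $\kappa$ clauses. This problem is NP-hard [10]. By adding a new unnegated variable to all unit clauses, we may assume that each clause has two different literals. We may also assume that there are $m\ge3$ variables.

The points $2i-1$ and $2i$ represent the two literals of variable $i$. We create the following shrinkable intervals.

- For each clause with literals $p<q$, the interval $[p-\frac14,q+\frac14]$ shrinks to $[p+\frac14,q-\frac14]$.
- For each variable $i$, a *spare* $[0,2m+1]$ shrinks to $[2i-\frac54,2i+\frac14]$.
- Each of $\ell-1$ *decoys* $[0,2m+1]$ shrinks to $[\frac14,\frac34]$.

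Let $r$ be the number of these intervals. For each $p\in[2m]$, we add rigid *private* copies of $[p-\frac14,p+\frac14]$ until $p$ lies in exactly $3r$ replacement intervals. Each point receives at least $2r$ private copies. For $p=0,\dots,2m$, we also add a *wall* of $4r(4m+1)$ rigid copies of $[p+\frac18,p+\frac78]$. The budget is $k=\kappa+m+\ell-1$.

In a graph $G_Z$, the *load* of $p\in[2m]$ is the number of intervals that contain $p$. It lies between $3r$ and $4r$.

**Lemma 8.** *If the minimum load in $G_Z$ is $\lambda$, then $G_Z$ has scattering number $2-\lambda$ and toughness $\lambda/2$.*

*Proof.* Removing the intervals through a point of minimum load disconnects the graph. Since $\lambda\ge2$, both statements follow once we show $|S|\ge\lambda c/2$ for every $S$ with $c=c(G_Z-S)\ge2$.

Every interval contains one of the points $\frac12,1,\dots,2m+\frac12$, so $c\le4m+1$. If $S$ contains a whole wall, then $|S|\ge4rc\ge\lambda c$.

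Otherwise, every component contains a copy from some wall, because every interval meets a wall. An interval that contains $p\in[2m]$ meets the walls on both sides of $p$. Hence there are at least $c-1$ points all of whose intervals belong to $S$. We count all intervals at one of these points and the private copies at the others. This gives $|S|\ge\lambda+2r(c-2)\ge\lambda c/2$. ∎

*Proof of Theorem 6.* Put $d=3-3r-\ell$ for the scattering number and $d=(3r+\ell)/2$ for toughness. Define the *excess* of a point as its load minus $3r$. By Lemma 8, the goal in both problems is that some point has excess at most $\ell-1$.

Only unshrunken intervals create excess. A clause adds one at each of its two literals. A spare adds one at all points except those of its own variable. A decoy adds one at all points.

Suppose that an assignment satisfies at most $\kappa$ clauses. Let $X$ consist of these clauses, all spares and all decoys. In $G_X$, the $m$ true literals have excess zero. If $Y$ contains only decoys, their excess rises to at most $\ell-1$. Otherwise $Y$ contains a clause or a spare. As $m\ge3$, this interval adds nothing at some true literal, whose excess is again at most $\ell-1$. So $X$ is winning.

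Conversely, let $X$ be winning with $|X|\le k$. If all decoys and any two spares are unshrunken, then every point has excess at least $\ell$. So all of these $\ell+1$ intervals belong to $X$. Hence $X$ contains all spares, all decoys and at most $\kappa$ clauses.

Now let the owner repair all decoys and the spare of variable $i$. A point of excess at most $\ell-1$ must be a literal of variable $i$, and all clauses containing this literal must belong to $X$. We make one such literal true for each $i$. The resulting assignment satisfies at most $\kappa$ clauses. ∎

Theorems 2–6 together prove Theorem 1.

## 6 Conclusion

Unless P = NP, the polynomial time algorithms of [8] for shortest path interdiction, the scattering number and toughness cannot be extended to tolerate even one repair. The algorithm for the independence number extends to every fixed number of repairs. For shortest paths and for the independence number, our upper and lower bounds agree up to constant factors in the exponent, assuming ETH.

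Two questions remain open. First, the proof of Theorem 6 uses a negative threshold for the scattering number, whereas Hamiltonicity interdiction corresponds to the threshold $1$. We do not know the complexity of that case for fixed $\ell\ge1$. Second, our reductions use a large budget $k$, so they do not decide whether the problems are fixed-parameter tractable with respect to $k$.
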